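# A short proof of the multiplier bootstrap theorem for sums of independent Lipschitz processes, with an application to functional data

Claude

*Autonomous unpublished manuscript*

**AMS subject classification:** 62F40, 60F17

**Keywords:** Multiplier bootstrap; Functional central limit theorem; Conditional weak convergence; Functional data

**Abstract.** Simultaneous tests for curves and images are often calibrated by a multiplier bootstrap. Chang and Ogden proved this method consistent for sums of independent centered processes that satisfy the Lipschitz, entropy, Lindeberg and covariance conditions of the Jain–Marcus theorem, with i.i.d. multipliers of mean zero and variance one. We give a short proof of their theorem. If the conclusion failed, one could pick a single unfavorable but regular data set from each of infinitely many rows of the array. The chosen data sets would form a nonrandom array whose multiplier sums contradict the ordinary functional central limit theorem. The argument needs one of their hypotheses fewer, and we also prove directly the case of the central limit theorem that it uses. We then recover their result on the residual bootstrap under the global null hypothesis, for regression with i.i.d. Hölder errors and a regular design. There the voxels may shrink at any rate, and the multipliers need not be bounded or symmetric.

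## 1. Introduction

When each subject in a study contributes a curve or a brain image, a covariate effect has to be tested at many correlated locations at once. A natural statistic is the largest of the pointwise statistics, but its null distribution depends on an unknown spatial covariance. Zhu et al. [15] calibrated such tests by multiplying each subject's residual image by an independent random weight. Chang and Ogden [3] justified a version of this procedure. Their main result, Theorem 2 of [3], says that the multiplier bootstrap is consistent under the conditions of the Jain–Marcus central limit theorem [7,13]. It has since been used for simultaneous confidence bands by Telschow et al. [11].

The proof in [3] follows the plan of Kosorok [9]. It first derives an unconditional limit theorem for the multiplier process from the Jain–Marcus theorem. The Hoffmann–Jørgensen inequality then upgrades equicontinuity in probability to equicontinuity in mean. Finally, a conditional central limit theorem for vectors is applied on a finite net.

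The shortest alternative that we know in the literature rests on a device of Hoeffding [6], developed for processes by Bücher and Kojadinovic [2, Lemma 3.1]; see also [14, Lemma 1.13.4] and the account in [8]. One proves joint unconditional convergence of two bootstrap replicates to independent limits and computes a second moment for each test function. A theorem on random probability measures then supplies uniformity over test functions.

Both routes average over the data and afterwards have to recover a conditional statement. We keep the data fixed instead. The multiplier process is then a sum of nonrandom functions with independent coefficients, and it is close to its Gaussian limit once three elementary features of these functions are under control. Markov's and Chebyshev's inequalities control those features with high probability. Choosing one sample point per row finishes the proof.

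Checking a bootstrap along nonrandom sequences is an old idea, found in Beran [1] and in [10, Section 15.4]. It also underlies the finite-dimensional conditional multiplier theorem [13, Lemma 2.9.5]. Our contribution is to apply it to the whole process, with a sample point that changes from row to row. Remark 2 explains why the sample point has to change.

Section 2 describes the testing problem, and Section 3 recalls the Jain–Marcus theorem. Section 4 states the bootstrap theorem, and Section 5 applies it to functional data. The proofs are in the Appendix and use none of the lemmas of [3].

## 2. Framework and bootstrap method for images

We use the setting of [3]. On a bounded rectangle $T\subset\mathbb R^g$, subject $i$ has response

$$y_i(t)=x_i^{\top}\beta(t)+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}$$

The nonrandom vectors $x_i\in\mathbb R^k$ form a design of full rank, and the $\epsilon_i$ are i.i.d. centered processes. The global null hypothesis is

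$$H_0:\ \beta_k(t)=0\quad\text{for all }t\in T. \tag{2}$$

Only voxel centers are observed. We write $s_n(t)$ for the center of the voxel containing $t$.

After multiplication by a nonrandom normalizing constant, the least squares estimator of $\beta_k(t)$ has the form $\sum_i b_{n,i}y_i(t)$. Under (2), the field of voxelwise statistics is therefore

$$X_n^*(t)=\sum_{i=1}^n b_{n,i}\,\epsilon_i(s_n(t)). \tag{3}$$

Let $u_i\in\mathbb R^{k-1}$ consist of the first $k-1$ entries of $x_i$, and let $\tilde r_i(t)$ be the residuals from regressing the $y_i(t)$ on the $u_i$. The bootstrap draws multipliers $c_1,\dots,c_n$ and forms

$$\hat X_n^*(t)=\sum_{i=1}^n c_i\,b_{n,i}\,\tilde r_i(s_n(t)). \tag{4}$$

The observed value of $\sup_t|X_n^*(t)|$ is compared with the distribution of $\sup_t|\hat X_n^*(t)|$ given the data. We thus want (3) to converge, and (4) to converge conditionally to the same limit.

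## 3. Preliminaries and the functional central limit theorem

Let $(T,\rho)$ now be any semimetric space, and let $N(\varepsilon,T,\rho)$ be the least number of open $\varepsilon$-balls that cover it. The space $\ell^\infty(T)$ of bounded real functions carries the supremum norm $\|\cdot\|_T$, while $\|\cdot\|$ is the Euclidean norm. Outer probability is written $P^*$.

Let $BL_1$ be the set of 1-Lipschitz functions $h:\ell^\infty(T)\to[-1,1]$. For Borel random elements of $\ell^\infty(T)$ put

$$d(W,W')=\sup_{h\in BL_1}|Eh(W)-Eh(W')|.$$

If $X$ is tight, then $W_n$ converges weakly to $X$ if and only if $d(W_n,X)\to0$ [13, Section 1.12]. When $W$ and $W'$ are defined on the same space, clearly

$$d(W,W')\le E\min\{2,\|W-W'\|_T\}. \tag{5}$$

**Theorem 1** (Jain–Marcus; see [13, 2.11.13]). *For each $n$, let $Z_{n,1},\dots,Z_{n,n}$ be independent centered processes indexed by $T$, and put $X_n=\sum_iZ_{n,i}$. Assume the following.*

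(A) *Almost surely, $|Z_{n,i}(s)-Z_{n,i}(t)|\le M_{n,i}\,\rho(s,t)$ for all $s,t$. Here $M_{n,1},\dots,M_{n,n}\ge0$ are independent, $\sum_iEM_{n,i}^2=O(1)$, and*

$$\int_0^\infty\sqrt{\log N(\varepsilon,T,\rho)}\,d\varepsilon<\infty. \tag{6}$$

(B) *For each $\eta>0$, $L_n(\eta):=\sum_iE\|Z_{n,i}\|_T^2\,1\{\|Z_{n,i}\|_T>\eta\}\to0$.*

(C) *For all $s,t$, $EX_n(s)X_n(t)$ has a finite limit $H(s,t)$.*

*Then $X_n$ converges weakly in $\ell^\infty(T)$ to a tight centered Gaussian process $X$ with covariance $H$. The same holds when the rows have arbitrary finite lengths.*

**Remark 1.** By (6), $T$ is totally bounded, so it has finite diameter and a dense sequence $t_1,t_2,\dots$. We set the $Z_{n,i}$ to zero on the null set where (A) fails. They are then Borel random elements of the closed separable subspace of uniformly continuous functions. By the portmanteau theorem, $X$ lies in this subspace almost surely. Also, $H$ is continuous, because

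$$E\{X(s)-X(t)\}^2\le\rho(s,t)^2\limsup_n\sum_iEM_{n,i}^2 .$$

## 4. Main bootstrap result

The data are defined on a space $\Omega$, and the multipliers on a second factor of a product space. Let $E_c$ denote integration over the multipliers with $\omega\in\Omega$ fixed. Let $d_c$ be the distance $d$ computed in the same way, so that $d_c$ is a function of $\omega$. The multiplier process is

$$\tilde X_n=\sum_{i=1}^nc_iZ_{n,i}.$$

**Theorem 2** (Main bootstrap theorem; Chang and Ogden [3]). *Let the array $\{Z_{n,i}\}$ and the limit $X$ be as in Theorem 1. Suppose also that*

(E) *the $c_i$ are i.i.d. with mean zero and variance one, and are independent of the $Z_{n,i}$ and the $M_{n,i}$.*

*Then*

$$d_c(\tilde X_n,X)=\sup_{h\in BL_1}\bigl|E_ch(\tilde X_n)-Eh(X)\bigr|\to0\quad\text{in outer probability.}$$

The labels are those of [3]. The statement there includes a summability condition (D) on the norms of the $Z_{n,i}$, which we do not need. The proof is in Appendix A.1.

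**Remark 2.** One might try to pass to a subsequence and apply Theorem 1 for almost every fixed $\omega$. This fails because $\sum_iM_{n,i}^2$ is bounded only in probability. For example, on $T=[0,1]$ let $Z_{n,1}(t)=\xi_n\min(t,1/n)$, with $\xi_n$ i.i.d. standard normal, and let the other summands vanish. Conditions (A)–(C) hold, but the Lipschitz constants $|\xi_n|$ are almost surely unbounded along every fixed subsequence. Choosing a new $\omega$ for each row removes this obstacle.

## 5. Application to functional data

We return to the setting of Section 2.

**Theorem 3.** *In model (1), assume the null hypothesis (2) and the following conditions.*

(I1) $\max_i|b_{n,i}|\to0$.

(I2) $\sum_ib_{n,i}^2\to S^2<\infty$.

(I3) *For some $\alpha>0$, almost surely $|\epsilon_i(s)-\epsilon_i(t)|\le M_i\|s-t\|^\alpha$ for all $s,t$, where the $M_i$ are i.i.d. and $EM_1^2<\infty$.*

(I4) $\delta_n:=\sup_t\|t-s_n(t)\|\to0$.

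(I5) $E\|\epsilon_1\|_T^2<\infty$.

(I6) *The $c_i$ are i.i.d. with mean zero and variance one, and are independent of the $\epsilon_i$ and the $M_i$.*

(I7) *$n^{-1}\sum_iu_iu_i^{\top}$ converges to a positive definite matrix.*

(I8) $\sup_n\max_i\|u_i\|\le L<\infty$.

*Let $X$ be the tight centered Gaussian process with covariance $S^2E\epsilon_1(s)\epsilon_1(t)$. Then:*

(i) *$X_n^*$ converges weakly to $X$ in $\ell^\infty(T)$;*

(ii) *$d_c(\hat X_n^*,X)\to0$ in outer probability.*

The proof is in Appendix A.2.

**Remark 3.** This is Theorem 3 of [3] with two conditions relaxed. The resolution condition of [3] enters its proof as $\delta_n^\alpha=O(1/n)$, whereas (I4) asks for no rate. The multipliers in [3] are random signs or, by a remark there, bounded and symmetric. Condition (I6) also allows, for example, Gaussian and skewed multipliers. Since $f\mapsto\|f\|_T$ is 1-Lipschitz, the theorem shows that the maximum statistic and its bootstrap version have the same limit law under (2).

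## 6. Discussion

Beyond Theorem 1 and the metrization of weak convergence, both of which [3] also uses, the proof of Theorem 2 needs only Markov's and Chebyshev's inequalities. It dispenses with the unconditional multiplier theorem, the Hoffmann–Jørgensen inequality, equicontinuity in mean and the conditional theorem for vectors.

Compared with the route through [2], it needs no joint limit theorem for replicates and no theory of random probability measures. The one computation added is the truncation in Lemma 2(c). Uniformity over $BL_1$ requires no separate argument, since the selected laws are nonrandom. We never integrate $d_c(\tilde X_n,X)$, so its measurability plays no role.

Nor is the difficulty hidden in Theorem 1. We apply that theorem only to nonrandom functions with i.i.d. coefficients, and Appendix A.3 proves this case directly from the Lindeberg–Feller theorem.

## Appendix

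### A.1. Proof of Theorem 2

Lemma 1 gives three conditions under which multiplier sums of nonrandom functions converge to $X$. Lemma 2 shows that the data satisfy these conditions in probability. Throughout, $T$, $H$, $X$ and the $c_i$ are as in Theorem 2, and $t_1,t_2,\dots$ is dense in $T$.

**Lemma 1.** *For $j\ge1$ and $i\le n_j$, let $z_{j,i}$ be a nonrandom $m_{j,i}$-Lipschitz function on $T$. Suppose that:*

(a) *$\sum_i(m_{j,i}^2+\|z_{j,i}\|_T^2)\le K$ for all $j$, with $K<\infty$;*

(b) *$\mu_j:=\max_i\|z_{j,i}\|_T\to0$;*

(c) *$Q_j(s,t):=\sum_iz_{j,i}(s)z_{j,i}(t)\to H(s,t)$ for all $s,t\in\{t_1,t_2,\dots\}$.*

*Then $W_j=\sum_ic_iz_{j,i}$ satisfies $d(W_j,X)\to0$.*

**Proof.** We check (A)–(C) for the independent centered processes $c_iz_{j,i}$. Condition (A) holds with constants $|c_i|m_{j,i}$, by (a). For (B), conditions (a) and (b) give

$$\sum_iE\|c_iz_{j,i}\|_T^2\,1\{\|c_iz_{j,i}\|_T>\eta\}\le K\,Ec_1^2\,1\{\mu_j|c_1|>\eta\}\to0. \tag{7}$$

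The covariance of $W_j$ is $Q_j$, and (a) gives

$$|Q_j(s,t)-Q_j(s',t')|\le K\{\rho(s,s')+\rho(t,t')\}.$$

Since $H$ is continuous, the convergence in (c) extends to all $s,t\in T$, which is (C). By Theorem 1, $W_j$ converges weakly to a tight centered Gaussian process with covariance $H$. That process has the law of $X$. ∎

**Lemma 2.** *Under the assumptions of Theorem 1:*

(a) *$V_n:=\sum_i(M_{n,i}^2+\|Z_{n,i}\|_T^2)$ satisfies $EV_n=O(1)$;*

(b) *$\max_i\|Z_{n,i}\|_T\to0$ in probability;*

(c) *$H_n(s,t):=\sum_iZ_{n,i}(s)Z_{n,i}(t)\to H(s,t)$ in probability, for all $s,t$.*

**Proof.** Since the summands are independent and centered, $EH_n(s,t)=EX_n(s)X_n(t)\to H(s,t)$. Part (a) follows from this, from (A), and from the bound

$$\|Z_{n,i}\|_T\le|Z_{n,i}(t_1)|+M_{n,i}\operatorname{diam}T.$$

For (b), Markov's inequality gives $P(\max_i\|Z_{n,i}\|_T>\eta)\le\eta^{-2}L_n(\eta)\to0$.

For (c), split each summand of $H_n(s,t)$ according to whether $\|Z_{n,i}\|_T\le\eta$. The small parts are independent, so their sum has variance at most $\eta^2EV_n$. The sum of the large parts has $L^1$ norm at most $L_n(\eta)$. Hence

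$$E|H_n(s,t)-EH_n(s,t)|\le\eta\sqrt{EV_n}+2L_n(\eta).$$

Let $n\to\infty$ and then $\eta\downarrow0$. ∎

**Proof of Theorem 2.** Write $\Delta_n=d_c(\tilde X_n,X)$. If the theorem fails, there is an $\varepsilon>0$ such that $P^*(\Delta_n>\varepsilon)>\varepsilon$ for infinitely many $n$. By Lemma 2(a), we can choose $K$ with $P(V_n>K)\le\varepsilon/2$ for all large $n$. Define the events

$$G_{n,j}=\Bigl\{V_n\le K,\ \ \max_i\|Z_{n,i}\|_T\le\tfrac1j,\ \ \max_{p,q\le j}|H_n(t_p,t_q)-H(t_p,t_q)|\le\tfrac1j\Bigr\}.$$

For fixed $j$, Lemma 2(b) and (c) give $P(G_{n,j}^c)<\varepsilon$ for all large $n$. A set of outer probability greater than $\varepsilon$ cannot be contained in such a $G_{n,j}^c$. So there are indices $n_1<n_2<\cdots$ and points

$$\omega_j\in G_{n_j,j}\quad\text{with}\quad\Delta_{n_j}(\omega_j)>\varepsilon .$$

By the definition of $G_{n_j,j}$, the nonrandom functions $z_{j,i}=Z_{n_j,i}(\omega_j,\cdot)$, with constants $m_{j,i}=M_{n_j,i}(\omega_j)$, satisfy the hypotheses of Lemma 1. Therefore

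$$\varepsilon<\Delta_{n_j}(\omega_j)=d\Bigl(\sum_ic_iz_{j,i},\,X\Bigr)\to0,$$

a contradiction. ∎

### A.2. Proof of Theorem 3

We first treat the true errors on all of $T$, then pass to residuals, and finally pass to voxels.

*Errors.* Since $T$ is bounded, we may assume $\alpha\le1$. Then $\rho(s,t)=\|s-t\|^\alpha$ is a metric with $N(\varepsilon,T,\rho)=O(\varepsilon^{-g/\alpha})$ as $\varepsilon\downarrow0$, so (6) holds.

Let $a_{n,i}$ be any constants such that $\max_i|a_{n,i}|\to0$ and $\sum_ia_{n,i}^2$ converges. The array $a_{n,i}\epsilon_i$ satisfies (A) by (I3), and it clearly satisfies (C). It satisfies (B) by (I5), because

$$L_n(\eta)\le\Bigl(\sum_ia_{n,i}^2\Bigr)E\|\epsilon_1\|_T^2\,1\Bigl\{\max_i|a_{n,i}|\,\|\epsilon_1\|_T>\eta\Bigr\}\to0 .$$

Take $a_{n,i}=b_{n,i}$, so that $X_n=\sum_ib_{n,i}\epsilon_i$ and $\tilde X_n=\sum_ic_ib_{n,i}\epsilon_i$. Theorems 1 and 2 give $d(X_n,X)\to0$, and $d_c(\tilde X_n,X)\to0$ in outer probability.

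*Residuals.* Under (2),

$$\tilde r_i(t)=\epsilon_i(t)-u_i^{\top}\gamma_n(t),\qquad\gamma_n(t)=\Bigl(\sum_iu_iu_i^{\top}\Bigr)^{-1}\sum_iu_i\epsilon_i(t).$$

By (I7) and (I8), each coordinate of $n^{-1/2}u_i$ is an admissible choice of $a_{n,i}$. Theorem 1 and (I7) therefore give $\sup_t\|\gamma_n(t)\|=O_P(n^{-1/2})$.

Put $\hat X_n=\sum_ic_ib_{n,i}\tilde r_i$. Then $\tilde X_n-\hat X_n=(\sum_ic_ib_{n,i}u_i)^{\top}\gamma_n$. Moreover,

$$E_c\Bigl\|\sum_ic_ib_{n,i}u_i\Bigr\|^2=\sum_ib_{n,i}^2\|u_i\|^2\le L^2\sum_ib_{n,i}^2 .$$

By (5),

$$d_c(\hat X_n,X)\le d_c(\tilde X_n,X)+L\Bigl(\sum_ib_{n,i}^2\Bigr)^{1/2}\sup_t\|\gamma_n(t)\|\to0$$

in outer probability.

*Voxels.* If $h\in BL_1$, then $f\mapsto h(f\circ s_n)$ also belongs to $BL_1$. Together with (5), this gives, for any Borel random element $W$,

$$d(W\circ s_n,X)\le d(W,X)+E\min\{2,\|X\circ s_n-X\|_T\}.$$

The last term tends to zero by (I4), the uniform continuity of the paths of $X$, and dominated convergence. Taking $W=X_n$ proves (i). Taking $W=\hat X_n$ with the data fixed proves (ii). ∎

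### A.3. A direct proof of Lemma 1

This subsection is not needed by a reader who accepts Theorem 1. It replaces the appeal to that theorem in Lemma 1 by the classical symmetrization and chaining argument; see [4] and [13, Sections 2.2 and 2.3].

Let $\mathcal A\subset\mathbb R^n$ be a finite set whose elements all satisfy $|a_i|\le m_i$. We claim that

$$E\max_{a\in\mathcal A}\Bigl|\sum_ic_ia_i\Bigr|\le2\Bigl(\log(2|\mathcal A|)\sum_im_i^2\Bigr)^{1/2}. \tag{8}$$

Let $(c_i')$ be an independent copy of $(c_i)$, put $\xi_i=c_i-c_i'$, and let $e_i$ be independent random signs, independent of everything else. By Jensen's inequality and symmetry, the left side of (8) is at most $EY$, where $Y=\max_a|\sum_ie_i\xi_ia_i|$.

Condition on the $\xi_i$ and put $\sigma^2=\sum_i\xi_i^2m_i^2$. Jensen's inequality and $\cosh x\le\exp(x^2/2)$ give

$$\exp(\lambda E_eY)\le2|\mathcal A|\exp(\lambda^2\sigma^2/2),\qquad\lambda>0 .$$

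Optimizing over $\lambda$ yields $E_eY\le\sigma\sqrt{2\log(2|\mathcal A|)}$. Since $E\sigma^2=2\sum_im_i^2$, (8) follows.

Put $N_l=N(2^{-l},T,\rho)$. Choose maps $\pi_l:T\to T$, each with at most $N_l$ values, such that $\rho(t,\pi_lt)<2^{-l}$. By continuity,

$$W_j(t)-W_j(\pi_rt)=\sum_{l\ge r}\{W_j(\pi_{l+1}t)-W_j(\pi_lt)\}.$$

The pair $(\pi_{l+1}t,\pi_lt)$ takes at most $N_{l+1}^2$ values, and its two entries are within $2^{1-l}$ of each other. Applying (8) at each level and using hypothesis (a), we obtain

$$E\|W_j-W_j\circ\pi_r\|_T\le\theta_r:=4\sqrt K\sum_{l\ge r}2^{-l}\sqrt{\log(2N_{l+1}^2)} .$$

By (6), $\theta_r\to0$. By (5),

$$d(W_j,X)\le\theta_r+d(W_j\circ\pi_r,X\circ\pi_r)+E\min\{2,\|X\circ\pi_r-X\|_T\}. \tag{9}$$

The Lindeberg–Feller theorem [12, Proposition 2.27] states that row sums of independent centered vectors converge weakly to $N(0,\Sigma)$, with $\Sigma$ possibly singular, if their covariances converge to $\Sigma$ and the Lindeberg condition holds. We verified (7) and the pointwise convergence $Q_j\to H$ without using Theorem 1. So the Lindeberg–Feller theorem applies to the restriction of $W_j$ to the finite set $\pi_r(T)$. The middle term of (9) therefore tends to zero as $j\to\infty$, for each fixed $r$.

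The other two terms do not depend on $j$. They tend to zero as $r\to\infty$, the last one because $X$ has uniformly continuous paths. Thus $d(W_j,X)\to0$. ∎

## References

[1] R. Beran, Bootstrap methods in statistics, Jahresber. Deutsch. Math.-Verein. 86 (1984) 14–30.

[2] A. Bücher, I. Kojadinovic, A note on conditional versus joint unconditional weak convergence in bootstrap consistency results, J. Theoret. Probab. 32 (2019) 1145–1165; arXiv:1706.01031.

[3] C. Chang, R.T. Ogden, Bootstrapping sums of independent but not identically distributed continuous processes with applications to functional data, J. Multivariate Anal. 100 (2009) 1291–1303.

[4] R.M. Dudley, The sizes of compact subsets of Hilbert space and continuity of Gaussian processes, J. Funct. Anal. 1 (1967) 290–330.

[5] R.M. Dudley, Real Analysis and Probability, Cambridge University Press, 2002. (Theorem 11.3.3 gives the metrization of weak convergence on separable spaces.)

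[6] W. Hoeffding, The large-sample power of tests based on permutations of observations, Ann. Math. Statist. 23 (1952) 169–192.

[7] N.C. Jain, M.B. Marcus, Central limit theorems for $C(S)$-valued random variables, J. Funct. Anal. 19 (1975) 216–231.

[8] D. Kojevnikov, On the conditional consistency of the bootstrap, arXiv:2611.02243 (2026).

[9] M.R. Kosorok, Bootstraps of sums of independent but not identically distributed stochastic processes, J. Multivariate Anal. 84 (2003) 299–318.

[10] E.L. Lehmann, J.P. Romano, Testing Statistical Hypotheses, third ed., Springer, 2005.

[11] F.J.E. Telschow, S. Davenport, A. Schwartzman, Functional delta residuals and applications to simultaneous confidence bands of moment based statistics, arXiv:2005.10041.

[12] A.W. van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

[13] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

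[14] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, second ed., Springer, 2023.

[15] H. Zhu et al., A statistical analysis of brain morphology using wild bootstrapping, IEEE Trans. Med. Imaging 26 (2007) 954–966.
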